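# Timelines under Domain Constraints: Tractable Local Recursion and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal event specifications (Awuklu et al. 2026) derive events from timestamped data and repair them into timelines that respect given constraints. Preferred and cautious timelines are known to be computable in polynomial time, in data complexity, when there are no domain constraints and all termination rules have top confidence. We remove the second hypothesis and weaken the first. Without domain constraints, the preferred timeline is always unique and can be computed efficiently. With constraints that do not depend on negated events, the cautious timeline is tractable if the rules involved are non-recursive, or if they are local in time and minimal conflicts contain boundedly many simultaneous events. The latter case includes a syntactic class of recursive specifications with arbitrarily large conflicts. For local specifications that also satisfy an inequality-freeness condition, we prove a dichotomy assuming FPT ≠ W[1]: tractability survives the addition of local constraints on simple events exactly when the number of simultaneous events in conflicts is bounded. Finally, recognizing the cautious timeline is DP-complete without negated events and $\mathrm D_2^p$-complete in general.

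## 1 Introduction

A patient record lists isolated observations, whereas clinical questions concern episodes and therapies that last for weeks or years. Awuklu, Bienvenu, Inoue, Jouhet, and Mougin (2026) bridge this gap with *temporal event specifications* (TESs). Rules turn observations into simple events, each with an interval and a confidence level, and further rules assemble these into meta-events. Since the inferred events may violate constraints, they have to be repaired. A *preferred* timeline favours the more reliable events, and the *cautious* timeline keeps those on which all repairs agree.

The central tractability result for this framework is their Theorem 5. It states that the preferred timeline is unique, and that both timelines can be computed in polynomial time, provided there are no domain constraints and every termination rule has confidence 1. Both hypotheses exclude examples from their own paper. The constraint against simultaneous targeted therapies violates the first, and the lung cancer ruleset in their appendix violates the second. They also show that recursion can make the cautious timeline coNP-hard, and suggest looking for further tractable cases among non-recursive specifications. We confirm tractability for non-recursive specifications without negated events, and show that a substantial form of recursion can be admitted too.

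**Overview of the Approach** In the absence of negated events, a fact is missing from some repair exactly when it belongs to a *conflict*, that is, a minimal inconsistent set. Recursion produces exponentially many conflicts of unbounded size. We therefore measure a conflict by its *overlap*, the largest number of its events in progress at one time. Suppose that the rules are *local*, which roughly means that they join data values only between events that are close in time. Then a conflict of small overlap can be guessed and verified in one pass over the timeline, however many simultaneous events the dataset contains. Conversely, conflicts of large overlap can serve as templates for encoding the clique problem.

**Contributions** All results concern data complexity. We call a TES *monotone* if its constraints do not depend on negated event atoms.

1. For every monotone TES, a preferred timeline can be computed, and its uniqueness decided, in polynomial time. Without domain constraints it is unique, whatever the confidence levels (Theorem 1).
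2. The cautious timeline is computable in polynomial time for monotone TESs that are non-recursive, or are local with conflicts of bounded overlap (Theorem 2). The latter class includes all *progressive* TESs, a syntactic class that permits recursion (Theorem 3).
3. For monotone, local, inequality-free TESs, bounded overlap characterizes the specifications that remain tractable when local constraints on simple events are added, unless FPT = W[1] (Theorem 4).
4. Recognizing the cautious timeline, known to be coNP-hard, is DP-complete for monotone TESs and $\mathrm D_2^p$-complete in general (Theorem 5).

The first two items strictly generalize Theorem 5 of Awuklu et al. The first item and the non-recursive case follow from short and largely standard arguments. The main work lies in the recursive case and the dichotomy.

**Paper Organization** Section 2 recalls the framework and introduces the new fragments. Section 3 presents the results with proof sketches. Sections 4 and 5 discuss related work and open questions. Complete proofs appear in the appendix.

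## 2 The Logical Framework and Its Local Fragments

The first two subsections recall the definitions of Awuklu et al. (2026).

### 2.1 Specifying Events via Rules

A *dataset* $\mathcal D$ is a finite set of atemporal facts $R(\mathbf d)$ and observation facts $R(\mathbf d,t)$ with $t\in\mathbb N$. An event fact $R(\mathbf d,[s,e],\ell)$ has a start $s\in\mathbb N$, an end $e\in\mathbb N\cup\{*\}$ with $s\le e$, and a confidence level $\ell\ge1$, where 1 is best. The symbol $*$ marks an ongoing event and behaves like $+\infty$. Data variables and time variables are of different sorts.

A TES $\Sigma=(\Pi_{\sf SE},\Pi_{\sf ME},\Upsilon_{\sf temp},\Upsilon_{\sf dom})$ has four parts, each consisting of safe rules.

- $\Pi_{\sf SE}$ defines the simple event predicates. Its heads are $\mathsf{exists}(R(\mathbf u),t,\ell)$ and $\mathsf{ends}(R(\mathbf u),t,\ell)$ with $\ell$ a constant, and $\mathsf{window}(R(\mathbf u),w)$ for *non-persistent* $R$. Bodies are conjunctions of possibly negated dataset atoms, inequalities between data terms, and numerical comparisons.
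- $\Pi_{\sf ME}$ is a stratified ruleset for the meta-event predicates. Its bodies may also use possibly negated event atoms.
- $\Upsilon_{\sf temp}$ forbids two simple facts with the same $R(\mathbf d)$ and different intervals $[s,e]$, $[s',e']$ such that $s<s'<e$, or $s=s'$, or $e=e'$.
- $\Upsilon_{\sf dom}$ consists of domain constraints $\bot\leftarrow B$, with bodies as in $\Pi_{\sf ME}$ but without confidence levels.

### 2.2 Semantics of the Framework

We consider only *valid* datasets, which give a unique window to each non-persistent $R(\mathbf d)$ that has an existence point. Fix $R(\mathbf d)$ and a level $\ell$. Let $T_\exists$ and $T_\times$ be its existence and termination points derived with level at most $\ell$. If $R$ is non-persistent and the window is $w$, then $[a,b]$ is an *$\ell$-interval* of $R(\mathbf d)$ when the following hold.

- **(N1)** There are $a=t_0,\dots,t_n\in T_\exists$ with $t_{i+1}-t_i\le w$ such that either $b=t_n$ and $(b,b+w]$ avoids $T_\exists\cup T_\times$, or $b\ne t_n$, $b\in T_\times$ and $b-t_n\le w$.
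- **(N2)** $[a,b)$ avoids $T_\times$.
- **(N3)** For each $t\in T_\exists$ with $a-w\le t<a$, the interval $[t,a)$ meets $T_\times$.

If $R$ is persistent, we require instead that $a\in T_\exists$, that $b$ is the least element of $T_\times\cup\{*\}$ with $b\ge a$, and that (N3) holds with $w=\infty$.

The set $\mathsf{SE}(\mathcal D,\Sigma)$, abbreviated $\mathcal S$, contains $R(\mathbf d,[a,b],\ell)$ when $\ell$ is the least level for which $[a,b]$ is an $\ell$-interval of $R(\mathbf d)$. For $M\subseteq\mathcal S$, let $\mathsf{ME}(\mathcal D,M,\Sigma)$ be the set of meta-event facts in the stratified model of $\Pi_{\sf ME}$ over $\mathcal D\cup M$. Both sets are computable in polynomial time for fixed $\Sigma$ (Awuklu et al. 2026, Theorem 1). As that result requires, we assume that built-in functions are polynomial-time computable and that recursion does not generate new numbers.

A set $M\subseteq\mathcal S$ is *consistent* if no constraint body holds in $\mathcal D\cup M\cup\mathsf{ME}(\mathcal D,M,\Sigma)$. A *repair* is a maximal consistent set. We write $M_\ell$, $M_{<\ell}$ and $M_{\le\ell}$ for restrictions by level. A consistent set $P$ is a *preferred repair* if there is no consistent $U$ and level $\ell$ with $U_{<\ell}=P_{<\ell}$ and $P_\ell\subsetneq U_\ell$. The set $M\cup\mathsf{ME}(\mathcal D,M,\Sigma)$ is a *preferred timeline* if $M$ is a preferred repair, and the *cautious timeline* if $M$ is the intersection of all repairs. If there is no repair, neither timeline exists.

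### 2.3 Local and Progressive Specifications

The *active* rules are the constraints, together with the rules for those meta-event predicates on which the constraints directly or indirectly depend. The remaining meta-event rules do not affect consistency, and we never restrict them.

A *component* is a strongly connected component of the dependency graph of meta-event predicates. A rule is *recursive* if its body uses a predicate from the component of its head. A TES is *non-recursive* if no active rule is recursive.

A TES is *monotone* if no active rule has a negated event atom. Subsets of consistent sets are then consistent, so a repair exists iff $\emptyset$ is consistent. Our algorithms check this first, and we assume it when describing them.

**Definition 1.** A *conflict* is a minimal inconsistent subset of $\mathcal S$. The *overlap* of a set of facts is the maximum, over $t\in\mathbb N$, of the number of its facts whose interval contains $t$. A monotone TES has *bounded overlap* if one constant bounds the overlap of all conflicts over all datasets.

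To define locality, we fix a *key length* $\kappa\ge0$ and require all event atoms of any one active rule to begin with the same $\kappa$ variables. Typically the key is the patient, and $\kappa=0$ imposes no restriction. The other atemporal arguments are called *data arguments*. The confidence of a head must be a constant or a minimum of body confidences, and confidence variables have no other use. Only finitely many levels then arise, so we treat the level as part of the predicate name, keeping the original grouping into components.

We write active rules in the equivalent form

$$H\leftarrow A_1\wedge\dots\wedge A_r\wedge O\wedge\theta_1\wedge\dots\wedge\theta_q .$$

The $A_i$ are event atoms whose data arguments and endpoints are pairwise distinct variables. The formula $O$ is a Boolean combination of comparisons $x\le y+c$ between these endpoints, with $c\in\mathbb N$. Each *test* $\theta_i$ is a conjunction of equalities and non-event conjuncts, in which variables occurring in no event atom are existentially quantified.

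The *focus* $[\mathsf{lo}(A),\mathsf{hi}(A)]$ of a simple event atom is its interval. The focus of a meta-event atom is the single point at which it ends. Implications from $O$ are understood over well-formed intervals.

**Definition 2.** A monotone TES is *local* if its active rules can be written as above so that, for some $\delta\in\mathbb N$ at least as large as all the constants $c$, the following hold.

- **(L1)** The non-key free variables of each test are data arguments or focus endpoints of body atoms. For any two of these atoms $A,A'$, the formula $O$ implies $\mathsf{lo}(A)\le\mathsf{hi}(A')+\delta$.
- **(L2)** Each endpoint of $H$ is an endpoint of a body atom. Each data argument of $H$ is a data argument of a body atom whose focus, according to $O$, contains the end of $H$.
- **(L3)** $O$ implies that every body atom from the component of $H$ has the same start as $H$.

Conditions (L2) and (L3) are void for constraints. The formula $O$ may compare events that are arbitrarily far apart, and recursion may be non-linear or move backwards in time. The temporal constraints are local because they only involve intersecting intervals. The same is true of the targeted-therapy constraint in Example 4 of Awuklu et al.

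**Definition 3.** A local TES is *progressive* if every recursive active rule satisfies the following. Its body has exactly one meta-event atom. If $e$ is the end of this atom and $e'$ is the end of the head, then $O$ implies $e<e'$. Moreover, one of these conditions holds.

- **(P1)** For each simple body atom with interval $[a,b]$, the formula $O$ implies $e\le a+\delta$ and $b\le e'+\delta$.
- **(P2)** No predicate in the head's component has data arguments. The body has exactly one simple atom, with interval $[a,e']$. Outside its own atom, $e$ occurs only in two conjuncts $e<e'$ and $a\le e+c$ of $O$.

**Example 1.** The following rules merge the therapies of patient $p$, ignoring breaks of up to two days. They forbid a remission that is spent entirely under therapy.

$$\begin{aligned}
\mathsf{Cov}(p,[s,e])&\leftarrow\mathsf{Th}(p,d,[s,e])\\
\mathsf{Cov}(p,[s,e'])&\leftarrow\mathsf{Cov}(p,[s,e])\wedge\mathsf{Th}(p,d,[a,e'])\wedge a\le e+2\wedge e<e'\\
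\bot&\leftarrow\mathsf{Cov}(p,[s,e])\wedge\mathsf{Rem}(p,[s',e'])\wedge s\le s'\wedge e'\le e
\end{aligned}$$

With key $p$, this specification is progressive by (P2). Suppose a remission is divided into $n$ ten-day periods, with two candidate therapies for each period. This gives $2^n$ conflicts of size $n+1$.

## 3 Complexity & Algorithms

Throughout, the TES is fixed. We begin with preferred timelines, for which no assumption on termination rules is needed.

**Theorem 1.** *For every monotone TES, a preferred timeline can be computed, and its uniqueness decided, in PTime. If $\Upsilon_{\sf dom}=\emptyset$, the preferred timeline is unique.*

*Proof sketch.* A greedy scan by increasing level yields a preferred repair. It is the only one iff every rejected fact is inconsistent with the retained facts of strictly better level. Without domain constraints this always holds, because intervals of one event at one level are disjoint. ∎

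In particular, Algorithm 1 of Awuklu et al. is correct for arbitrary termination levels. This is so even though the nesting property used in their analysis can fail.

**Example 2.** Let a persistent event exist at time 5 with level 1 and at time 1 with level 2, and let it end at time 2 with level 3. Its intervals are $[5,*]$, $[1,*]$ and $[1,2]$, at levels 1, 2 and 3. The third overlaps the second without containing it. The unique preferred repair keeps the first and the third.

We now turn to the cautious timeline. Every TES with $\Upsilon_{\sf dom}=\emptyset$ falls under both cases of the next theorem.

**Theorem 2.** *The cautious timeline of a monotone TES can be computed in PTime if the TES is (i) non-recursive, or (ii) local and of bounded overlap.*

*Proof sketch.* In case (i), conflicts have bounded size. In case (ii), for each fact $f$ we look for a set $M$ of small overlap such that $M$ is inconsistent and $M\setminus\{f\}$ is consistent. The candidate sets are represented by paths in a graph of polynomial size, whose nodes list the chosen facts near a timepoint. We label this graph over a fixed finite alphabet. Locality makes the condition on $M$ a regular property of the path label, so the search reduces to reachability. ∎

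Bounded overlap is a semantic property, but Definition 3 guarantees it.

**Theorem 3.** *Every progressive TES has bounded overlap. Its cautious timeline can therefore be computed in PTime.*

*Proof idea.* Each recursive step advances the end of the meta-event. Only boundedly many (P1) steps can touch a given timepoint. If many (P2) steps touch it, the derivation can be shortened. ∎

We next show that the bound on overlap cannot be relaxed if further local constraints are to be allowed. Call a TES *inequality-free* if neither $\Pi_{\sf SE}$ nor the active rules contain an inequality between data terms, and no head in $\Pi_{\sf SE}$ repeats a data variable. Comparisons of timepoints and negated dataset atoms remain available.

For a local TES $\Sigma$, we define an extension $\Sigma^+$ in which the dataset can declare concurrent events incompatible. Using fresh dataset predicates, say that $x$ *names* $R(\mathbf u,[s,e])$ if $\mathsf{From}_R(x,\mathbf u,s)$ holds, together with $\mathsf{To}(x,e)$ when $e\neq *$ and $\mathsf{Open}(x)$ when $e=*$. For all simple predicates $R,R'$, the TES $\Sigma^+$ adds

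$$\begin{aligned}\bot\leftarrow{}&R(\mathbf u,[s,e])\wedge R'(\mathbf v,[s',e'])\wedge s\le e'\wedge s'\le e\\&\wedge(x\text{ names the first atom})\wedge(y\text{ names the second})\wedge\mathsf{Clash}(x,y),\end{aligned}$$

where $\mathbf u$ and $\mathbf v$ share the key. This abbreviates four local constraints, according to which ends are $*$. The two atoms may match the same fact, so a single event can also be vetoed.

**Theorem 4.** *Assume FPT ≠ W[1]. For every monotone, local, inequality-free TES $\Sigma$, the following are equivalent.*

1. *$\Sigma$ has bounded overlap.*
2. *The cautious timeline can be computed in PTime for every extension of $\Sigma$ by finitely many local constraints (with the same key length) whose event atoms are simple and unnegated.*
3. *The cautious timeline of $\Sigma^+$ can be recognized in PTime.*

*Proof sketch.* The main implication is from 3 to 1. A conflict of large overlap contains $k$ concurrent facts that carry $k$ different constants. Given a $k$-partite graph, we clone the $i$th constant once for each vertex of the $i$th part, and declare non-adjacent choices incompatible. A copy of the original conflict remains minimal exactly when its choices form a clique. ∎

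**Example 3.** Let $\mathsf{Th}$ be a persistent event read directly from administration and stop records. The following rules trace successive lines of treatment.

$$\begin{aligned}
\mathsf{Line}(p,d,[s,e])&\leftarrow\mathsf{Th}(p,d,[s,e])\wedge\mathsf{First}(d)\\
\mathsf{Line}(p,d',[s,e'])&\leftarrow\mathsf{Line}(p,d,[s,e])\wedge\mathsf{Th}(p,d',[a,e'])\wedge\mathsf{Next}(d,d')\wedge a\le e\wedge e<e'\\
\bot&\leftarrow\mathsf{Line}(p,d,[s,e])\wedge\mathsf{Barred}(d)
\end{aligned}$$

This TES is local and inequality-free. If $\mathsf{Next}$ is a path $d_1,\dots,d_n$ from the only first drug to the only barred drug, then the facts $\mathsf{Th}(p,d_i,[0,i])$ form a conflict of overlap $n$. The TES thus lies on the hard side of Theorem 4. Adding $e\le a+7$ to the recursive rule limits each changeover to a week and makes the TES progressive by (P1).

Finally, we determine the complexity outside these fragments. Recall that DP consists of the intersections of an NP language with a coNP language, and $\mathrm D_2^p$ of the intersections of a $\Sigma_2^p$ language with a $\Pi_2^p$ language.

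**Theorem 5.** *Recognizing the cautious timeline is:*

1. *DP-complete for monotone TESs, with hardness for a progressive TES extended by one non-local constraint on two simple event atoms;*
2. *$\mathrm D_2^p$-complete for arbitrary TESs, with hardness even when $\Pi_{\sf ME}=\emptyset$.*

*Proof idea.* Each omitted fact must be missed by some repair, and each retained fact by none. For hardness, we encode two independent formulas and ensure that no auxiliary fact lies in all repairs. ∎

Hence, unless P = NP, the two cases of Theorem 2 cannot be freely combined, and monotonicity cannot be dropped from case (i).

## 4 Related Work

The closest work is that of Awuklu et al. (2026), whose Theorems 4 and 5 we strengthen. Our Lemma 1 is a version of the first part of their Lemma 1, without its hypothesis on termination rules. The greedy construction of preferred repairs goes back to Brewka (1989). Our uniqueness test follows the idea that Kimelfeld, Livshits, and Peterfreund (2017) use for prioritized databases.

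The link between conflicts and the intersection of repairs is standard (Bienvenu and Bourgaux 2016). Bienvenu, Bourgaux, and Khodadaditaghanaki (2025) study it for DatalogMTL. Membership in a conflict is an instance of query relevance, which is known to be tractable when minimal supports have bounded size (see Bienvenu, Figueira, and Lafourcade 2026). Theorem 2(i) applies that observation. Thapa and Staab (2026) describe how recursion makes supports large and numerous. Theorems 2(ii) and 3 obtain tractability in spite of this growth.

Our algorithm adapts two ideas from graph algorithms. One is the sweep of Fortune, Hopcroft, and Wyllie (1980) for disjoint paths in acyclic graphs. The other is the search for an induced subgraph of small treewidth with a property expressible in monadic second-order logic (MSO), which is polynomial on interval graphs among others (Fomin, Todinca, and Villanger 2015). Expressing monadic recursion with fixed parameters in MSO is also a known technique (Rudolph and Krötzsch 2013). We add a fragment of TESs to which these methods apply, the overlap bound, and the matching converse.

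The converse follows the pattern of Grohe (2007), in which one searches for a wide template and encodes a clique instance in it. The first reduction in Theorem 5 builds on paths avoiding forbidden pairs (Gabow, Maheshwari, and Osterweil 1976). The second adapts $\Pi_2^p$-hardness arguments for minimal models and for repairs under universal constraints (Eiter and Gottlob 1993; Staworko and Chomicki 2010; Bienvenu and Bourgaux 2023).

## 5 Conclusion and Future Work

Efficient computation of timelines is compatible with arbitrary termination levels, and with monotone domain constraints that are non-recursive or progressive. For local inequality-free specifications, assuming FPT ≠ W[1], the overlap of conflicts determines whether tractability is preserved under further local constraints on simple events.

Several questions remain. Theorem 4 classifies $\Sigma^+$, and does not assert that $\Sigma$ itself is hard whenever its overlap is unbounded. Its lower bound does not cover inequalities between data values, although our algorithms do. We have not determined whether bounded overlap is decidable. Lastly, the exponent in Theorem 2(ii) grows with the overlap and with $\delta$, so an implementation would call for a more economical construction.

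## A Proofs for Section 3

We start with two lemmas that are used repeatedly.

**Lemma 1.** *For every TES and level $\ell$, distinct $\ell$-intervals of the same $R(\mathbf d)$ are disjoint.*

*Proof.* For a non-persistent interval $[a,b]$, call its *chain* the sequence from (N1), followed by $b$ if $b\ne t_n$. The chain leads from $a$ to $b$ within $T_\exists\cup T_\times$, with increments at most $w$. All its terms except possibly the last lie in $T_\exists$.

Suppose that distinct $\ell$-intervals $[a,b]$ and $[a',b']$ intersect. Up to symmetry, there are two cases.

First suppose $a<a'\le b$. If $R$ is persistent, put $t=a$. Otherwise, take the term of the chain of $[a,b]$ immediately before the first term that is at least $a'$, and let $t$ be the maximum of this term and $a$. In both cases $t\in T_\exists$ and $\max(a,a'-w)\le t<a'$. By (N3) for $[a',b']$, there is a termination point in $[t,a')\subseteq[a,b)$. This contradicts (N2), which persistent intervals also satisfy.

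Now suppose $a=a'$ and $b<b'$. This is impossible for persistent events, whose start determines their end. For non-persistent events, (N2) for $[a,b']$ gives $b\notin T_\times$. By (N1), the interval $(b,b+w]$ then avoids $T_\exists\cup T_\times$. But it contains the first term above $b$ in the chain of $[a,b']$, a contradiction. ∎

**Lemma 2.** *Let $\Sigma$ be monotone and $f\in\mathcal S$. The following are equivalent: (a) some repair omits $f$; (b) some inconsistent $M\subseteq\mathcal S$ has $M\setminus\{f\}$ consistent; (c) $f$ belongs to a conflict.*

*Proof.* If a repair $P$ omits $f$, then $P\cup\{f\}$ witnesses (b). Any conflict contained in a witness for (b) contains $f$. If $f$ belongs to a conflict $C$, then $C\setminus\{f\}$ extends to a repair, which must omit $f$. ∎

### Proof of Theorem 1

Subsets of consistent sets are consistent. Hence a consistent set $P$ is a preferred repair iff $P_{\le\ell}\cup\{f\}$ is inconsistent for all $\ell$ and all $f\in\mathcal S_\ell\setminus P$. Scan $\mathcal S$ by increasing level, in any order within each level, and keep every fact that preserves consistency. This takes polynomial time and yields a preferred repair $P$.

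We claim that $P$ is the only preferred repair iff

$$P_{<\ell}\cup\{f\}\text{ is inconsistent for all }\ell\text{ and all }f\in\mathcal S_\ell\setminus P.\tag{1}$$

Suppose (1) fails for $f$. Repeating the scan with $f$ moved to the front of its level gives a preferred repair that contains $f$, and so differs from $P$. Suppose instead that (1) holds, and let $P'$ be a preferred repair. If $P'_{<\ell}=P_{<\ell}$, then (1) gives $P'_\ell\subseteq P_\ell$, and equality follows because $P'$ is preferred. By induction, $P'=P$. Condition (1) can be checked in polynomial time.

If $\Upsilon_{\sf dom}=\emptyset$, the TES is monotone. Each rejected fact violates $\Upsilon_{\sf temp}$ together with a fact kept earlier. Their intervals are distinct and intersect, so by Lemma 1 the earlier fact has a strictly smaller level. Thus (1) holds. ∎

### Proof of Theorem 2

By Lemma 2, it suffices to decide whether a given $f\in\mathcal S$ belongs to a conflict. We then apply $\Pi_{\sf ME}$ to the facts that belong to none.

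In case (i), derivation trees of constraint violations have bounded depth and branching. The size of conflicts is therefore bounded by a constant, and they can all be enumerated.

Consider case (ii). Let $k$ bound the overlap of conflicts, and put $K=k(\delta+1)$. All event facts in the derivation of a violation have the same key. We may thus restrict $\mathcal S$ to the facts with the key of $f$, and regard that key as fixed.

**Step 1: sets as paths.** Let $\tau_1<\dots<\tau_m$ be the endpoints occurring in $\mathcal S$, where $\tau_m$ may be $*$. Put $N_0=\emptyset$ and

$$N_j=\{g\in\mathcal S\mid\mathsf{start}(g)\le\tau_j\le\mathsf{end}(g)+\delta\}\qquad(1\le j\le m).$$

Call $M\subseteq\mathcal S$ *thin* if $|M\cap N_j|\le K$ for all $j$. Every set of overlap at most $k$ is thin. Indeed, for finite $\tau_j$, each interval in $N_j$ contains one of the points $\tau_j-\delta,\dots,\tau_j$. For $\tau_j=*$, all intervals in $N_j$ share a finite point. By Lemma 2, $f$ therefore belongs to a conflict iff

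$$\text{some thin }M\text{ is inconsistent while }M\setminus\{f\}\text{ is consistent.}\tag{2}$$

Build a layered graph with nodes $(j,W)$, where $0\le j\le m$, $W\subseteq N_j$ and $|W|\le K$. Draw an edge from $(j-1,W)$ to $(j,W')$ when $W\cap N_j=W'\cap N_{j-1}$. Each fact belongs to $N_j$ for a nonempty range of consecutive indices. Hence the paths from $(0,\emptyset)$ to layer $m$ correspond bijectively to the thin sets $M$, through $W_j=M\cap N_j$. The graph has polynomial size.

**Step 2: paths as words.** Using a fixed order on $\mathcal S$, place the facts of $W_j$ in *slots* numbered from 1 to at most $K$. The values *visible at $j$* are the arguments and endpoints of these facts, together with the $\tau_i$ such that $\tau_i\le\tau_j\le\tau_i+\delta$. Each visible value has an *address*, which is either a slot with an argument position, or an offset $j-i\le\delta$.

Label the edge from $(j-1,W_{j-1})$ to $(j,W_j)$ with a letter recording:

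- whether $\tau_j=*$ and, if $j>1$, the truncated gap $\min(\tau_j-\tau_{j-1},\delta+1)$;
- for each fact of $W_j$, its predicate and level, whether it starts at $\tau_j$, whether it ends at $\tau_j$, whether it is $f$, and its slot in $W_{j-1}$ if it has one;
- for each test and each assignment of addresses of the appropriate sorts to its non-key free variables, whether the test holds in $\mathcal D$ for the addressed values.

The alphabet depends only on $\Sigma$ and $k$, and each letter is computable in polynomial time. Let $w(M)$ be the word along the path of $M$.

**Step 3: inconsistency is definable in MSO.** We construct an MSO sentence, depending only on $\Sigma$ and $k$, that holds in $w(M)$ iff $M$ is inconsistent.

A *handle* is a pair of a position $j$ and an occupied slot, and denotes the corresponding fact of $W_j$. Quantifying over handles amounts to a first-order quantifier and a finite case distinction. Two handles denote the same fact iff they are connected by the recorded links between consecutive slots, which is an MSO property. We can therefore define the positions at which a fact starts and ends, and its slot at any given position.

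Comparisons are definable as well. Since $c\le\delta$, we have $\tau_i\le\tau_j+c$ iff either $i\le j$, or $j<i\le j+c$ and the gaps recorded at $j+1,\dots,i$ sum to at most $c$.

A *descriptor* is a tuple $(Q,i,j,\rho)$, where $Q$ is a meta-event predicate and $[\tau_i,\tau_j]$ is a well-formed interval. For each data argument of $Q$, the map $\rho$ gives the address at $j$ of a data argument of a fact of $M$ *whose interval contains $\tau_j$*. The descriptor denotes the $Q$-fact with this interval and these arguments. There is a fixed finite number of choices for $(Q,\rho)$.

Consider an active rule. Match its simple atoms to handles and its meta-event atoms to descriptors, with the correct predicates. Since the non-key variables of these atoms are distinct, this determines an assignment. We show that the applicability of the rule and its result are both definable.

*The formula $O$* is a Boolean combination of comparisons between definable positions.

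*For a test $\theta$*, consider the atoms that supply its non-key free variables. If there are none, any letter gives its truth value. Otherwise, let $\tau_j$ be the largest value of $\mathsf{lo}$ among them. By (L1), once $O$ holds, each such atom $A$ satisfies

$$\mathsf{lo}(A)\le\tau_j\le\mathsf{hi}(A)+\delta .$$

If $A$ is simple, its fact lies in $W_j$. If $A$ is a meta-event atom ending at $\tau_i$, then $\tau_i\le\tau_j\le\tau_i+\delta$, so $\tau_i$ is visible at $j$. Moreover, each fact referenced by its descriptor contains $\tau_i$ and hence lies in $W_j$. All the required values thus have definable addresses at $j$, and the letter at $j$ gives the truth value of $\theta$.

*For a meta-event head*, (L2) shows that its endpoints are at definable positions. It also shows that each of its data arguments comes either from a simple body fact containing the head's end, or from a descriptor with the same end as the head. In both cases we obtain a definable address of the kind required in a descriptor. We say that the rule *produces* the resulting descriptor, provided its interval is well formed.

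Consider the least set of descriptors closed under production. By induction on derivations, each of its members denotes a fact derived from $M$ by the active rules. Conversely, each fact so derived is denoted by at least one member.

We define this set in MSO one component at a time, from the lowest upwards. Fix a component $\Gamma$ and a start position $i$. By (L3), descriptors of $\Gamma$ with start $i$ are produced from handles, descriptors of lower components, and descriptors of $\Gamma$ with the same start $i$. They can therefore be represented by a fixed tuple of sets $X_{Q,\rho}$ of end positions. Closure of this tuple under production is an MSO condition with parameter $i$, using the formulas already built for lower components. The descriptor $(Q,i,j,\rho)$ is derived iff $j\in X_{Q,\rho}$ in every closed tuple, which is again an MSO condition.

Finally, $M$ is inconsistent iff some constraint applies to handles and derived descriptors. This gives the desired sentence. Restricting the matches of simple atoms to handles not marked as $f$ gives a sentence expressing that $M\setminus\{f\}$ is inconsistent.

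**Step 4: reachability.** Every MSO-definable set of finite words over a finite alphabet is regular (Büchi 1960). Hence a fixed finite automaton accepts $w(M)$ iff $M$ is inconsistent and $M\setminus\{f\}$ is consistent. Condition (2) is then a reachability question in the product of this automaton with the layered graph, and can be decided in polynomial time. ∎

### Proof of Theorem 3

Let $r$ bound the number of event atoms in a body. We show by induction on the components $\Gamma$ of active rules that there is a constant $b_\Gamma$ with the following property. Every $\Gamma$-fact derivable from $M\subseteq\mathcal S$ is derivable from a subset of $M$ of overlap at most $b_\Gamma$.

Such a fact is the last term of a sequence $F_0,\dots,F_n$. Here $F_0$ comes from a non-recursive rule, and step $i\ge1$ derives $F_i$ from $F_{i-1}$ and simple facts of $M$. Choose a sequence with $n$ minimal. The $F_i$ have the same key and start, and their ends satisfy $e_0<\dots<e_n$.

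Let $b\ge1$ bound the constants for the lower components. Then $F_0$ is derivable from a subset of $M$ of overlap at most $rb$. Fix $t\in\mathbb N$. We count the steps that use a simple fact containing $t$.

If step $i$ is such a step of type (P1), then $e_{i-1}\le t+\delta$ and $e_i\ge t-\delta$. Let $i$ and $i'$ be the first and last of these steps. The ends $e_i,\dots,e_{i'-1}$ are distinct integers in $[t-\delta,t+\delta]$. There are thus at most $2\delta+2$ such steps, each using at most $r$ facts.

Now suppose that three steps $i_1<i_2<i_3$ of type (P2) use facts containing $t$, and that their premises $F_{i_1-1},F_{i_2-1},F_{i_3-1}$ have the same predicate and level. Let $[a,e_{i_3}]$ be the interval of the simple fact used in step $i_3$. Then

$$a\le t\le e_{i_1}\le e_{i_2-1}<e_{i_3}.$$

The facts $F_{i_2-1}$ and $F_{i_3-1}$ differ only in their ends. By (P2) and these inequalities, step $i_3$ applies directly to $F_{i_2-1}$. This contradicts the minimality of $n$. So at most $2|\Gamma|$ steps of type (P2) use a fact containing $t$, where $|\Gamma|$ counts predicates with their levels.

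We may therefore take $b_\Gamma=rb+r(2\delta+2)+2|\Gamma|$.

A conflict $C$ violates a constraint through at most $r$ event facts. Each is either a member of $C$ or derivable from a subset of $C$ of bounded overlap. By minimality, $C$ is the union of these at most $r$ sets, so its overlap is bounded. Theorem 2(ii) gives the second assertion. ∎

### Proof of Theorem 4

**1 ⇒ 2.** The extension is local, after increasing $\delta$ if necessary. Let $C$ be one of its conflicts. If $C$ is inconsistent for $\Sigma$, then it is a conflict for $\Sigma$. Otherwise it violates an added constraint, and by minimality its size is at most the number of atoms in that constraint. The extension thus has bounded overlap, and Theorem 2(ii) applies.

**2 ⇒ 3.** The TES $\Sigma^+$ is such an extension, and a computed timeline can be compared with the candidate.

**3 ⇒ 1.** Suppose that $\Sigma$ has unbounded overlap. We reduce from Multicoloured Clique: given a graph $G$ with vertex partition $V_1,\dots,V_k$, decide whether it has a clique with one vertex in each part. This problem is W[1]-complete with parameter $k$ (Fellows et al. 2009). By adding isolated vertices, we may assume that every $|V_i|\ge2$.

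*The template.* We need a dataset $\mathcal D$, a conflict $C$ for $\Sigma$ over $\mathcal D$, facts $f,g_1,\dots,g_k\in C$, and constants $d_1,\dots,d_k$ such that:

- the intervals of $g_1,\dots,g_k$ share a point $t$;
- $d_i$ is an atemporal argument of $g_i$, does not occur in $\Sigma$, and is not an atemporal argument of $f,g_1,\dots,g_{i-1}$.

By Lemma 1, each $R(\mathbf d)$ has at most one fact per level containing a given point $t$. So the number of facts that contain $t$ and take all their atemporal arguments from a set $Z$ is bounded in terms of $|Z|$ and $\Sigma$. In a conflict of sufficiently large overlap, we can therefore choose $f$ arbitrarily and then choose the $g_i$ and $d_i$ in turn. Enumerating datasets finds a template in time bounded by a computable function of $k$. All facts of $C$ have the key of $f$, so no $d_i$ occurs in that key.

*Cloning.* Replace each $d_i$ by fresh constants $(d_i,v)$, one for each $v\in V_i$. Let $\pi$ map $(d_i,v)$ to $d_i$ and fix the remaining constants. It acts on facts through their atemporal arguments only. Put $\mathcal D'=\pi^{-1}(\mathcal D)$, so that each occurrence of $d_i$ is replaced independently by each of its clones. A dataset atom holds in $\mathcal D'$ iff its image holds in $\mathcal D$. We record three consequences.

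**(A)** *$\mathcal D'$ is valid and $\mathsf{SE}(\mathcal D',\Sigma)=\pi^{-1}(\mathsf{SE}(\mathcal D,\Sigma))$.*

There are no data inequalities and no constant of $\Sigma$ is cloned. Hence an assignment satisfies a body of $\Pi_{\sf SE}$ in $\mathcal D'$ iff its image does so in $\mathcal D$. Since heads repeat no data variable, every preimage of a derived head is obtained by lifting the assignment. Thus $R(\mathbf c)$ has the same existence points, termination points and windows over $\mathcal D'$ as $R(\pi\mathbf c)$ has over $\mathcal D$.

**(B)** *If $M$ is inconsistent for $\Sigma$ over $\mathcal D'$, then $\pi(M)$ is inconsistent for $\Sigma$ over $\mathcal D$.*

The map $\pi$ preserves dataset literals, timepoints and the constants of $\Sigma$. Active rules contain neither data inequalities nor negated event atoms. So $\pi$ maps the derivation of a violation to the derivation of a violation.

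**(C)** *If $\sigma$ replaces each $d_i$ by one clone $(d_i,v_i)$, then $\sigma(C)$ is inconsistent for $\Sigma$ over $\mathcal D'$.*

Since $\pi\sigma$ is the identity, $\sigma$ also preserves dataset literals, and the argument for (B) applies.

*Encoding the graph.* The *vertex* of a preimage of $g_i$ is the $v\in V_i$ for which $(d_i,v)$ replaces the first occurrence of $d_i$. Extend $\mathcal D'$ to $\mathcal D^+$ by giving each simple fact its own name and adding $\mathsf{Clash}$ facts that forbid exactly:

1. each single fact outside $\pi^{-1}(C)$;
2. each pair of distinct preimages of the same fact of $C$;
3. each pair of preimages of $g_i$ and $g_j$, with $i\ne j$, whose vertices are not adjacent.

The facts in each pair have the same key and intersecting intervals, so $\Sigma^+$ enforces these prohibitions. The fresh predicates do not occur in $\Sigma$. A set is therefore consistent for $\Sigma^+$ over $\mathcal D^+$ iff it is consistent for $\Sigma$ over $\mathcal D'$ and contains no forbidden fact or pair. In particular, $\emptyset$ is consistent by (B).

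Let $C_0$ consist of the facts of $C$ that have no $d_i$ as an atemporal argument. It contains $f$, and its members are involved in no prohibition.

Every fact outside $C_0$ belongs to a conflict for $\Sigma^+$. A fact outside $\pi^{-1}(C)$ is a conflict by itself. Any other fact outside $C_0$ lies in a forbidden pair of the second kind, because all $|V_i|\ge2$. Both members of that pair are individually consistent, by (B) and $|C|\ge2$, so the pair is a conflict.

Suppose some $h\in C_0$ belongs to a conflict $M$ for $\Sigma^+$. Since $M\setminus\{h\}$ is consistent and $h$ is involved in no prohibition, $M$ contains no forbidden fact or pair. Hence $M\subseteq\pi^{-1}(C)$, and $M$ is inconsistent for $\Sigma$. By (B) and the minimality of $C$, we get $\pi(M)=C$. So $M$ contains a preimage of each $g_i$, and the vertices of these preimages form a multicoloured clique.

Conversely, let $v_1,\dots,v_k$ form a multicoloured clique, and take $\sigma$ as in (C). Then $\sigma(C)$ is inconsistent and contains no forbidden fact or pair. Its proper subsets project onto proper subsets of $C$, so they are consistent by (B). Thus $\sigma(C)$ is a conflict for $\Sigma^+$, and it includes $C_0$.

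By Lemma 2, the intersection of the repairs is $\emptyset$ if $G$ has a multicoloured clique, and is $C_0\ne\emptyset$ otherwise. Hence $G$ has such a clique iff $\mathsf{ME}(\mathcal D^+,\emptyset,\Sigma^+)$ is the cautious timeline. As arities are fixed, the construction takes time $F(k)\,|G|^{O(1)}$ for a computable function $F$. Statement 3 would therefore imply FPT = W[1]. ∎

### Proof of Theorem 5

**Upper bounds.** Given a candidate timeline $T$, put $I=T\cap\mathcal S$ and check that $T=I\cup\mathsf{ME}(\mathcal D,I,\Sigma)$. It remains to verify that:

- (a) a repair exists, and each fact of $\mathcal S\setminus I$ is omitted by some repair;
- (b) no repair omits a fact of $I$.

For monotone TESs, repairs can be recognized in polynomial time by testing single additions. So (a) is in NP and (b) is in coNP. In general, recognizing repairs is in coNP, so (a) is in $\Sigma_2^p$ and (b) is in $\Pi_2^p$.

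In both reductions below, simple events are persistent and have level 1. Their existence and termination points are copied from dedicated observation predicates. Each $R(\mathbf d)$ receives one interval, so $\Upsilon_{\sf temp}$ is never violated.

**DP-hardness.** Given CNF formulas $\varphi_1,\varphi_2$, it is DP-complete to decide whether $\varphi_1$ is satisfiable and $\varphi_2$ is unsatisfiable (Papadimitriou and Yannakakis 1984). Assume that $\varphi_z$ has $m_z\ge1$ clauses, all nonempty. The following rules, with key $z$, are progressive by (P1).

$$\begin{aligned}
\mathsf{Path}(z,[s,e])&\leftarrow\mathsf{Step}(z,x,[s,e])\\
\mathsf{Path}(z,[s,e'])&\leftarrow\mathsf{Path}(z,[s,e])\wedge\mathsf{Step}(z,x,[e,e'])\wedge e<e'\\
\bot&\leftarrow\mathsf{Path}(z,[s,e])\wedge\mathsf{Goal}(z,[s,e])
\end{aligned}$$

We add the non-local constraint

$$\bot\leftarrow\mathsf{Step}(z,x,[s,e])\wedge\mathsf{Step}(z,y,[s',e'])\wedge\mathsf{Opp}(x,y).$$

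For $z\in\{1,2\}$, the dataset generates $\mathsf{Goal}(z,[0,m_z])$ and a dummy fact $\mathsf{Step}(z,o_z,[m_z+1,m_z+2])$. It also generates $\mathsf{Step}(z,x,[i-1,i])$ for each literal occurrence $x$ in the $i$th clause of $\varphi_z$. The relation $\mathsf{Opp}$ pairs complementary occurrences in $\varphi_z$, and pairs every occurrence in $\varphi_z$ with $o_z$.

There are two kinds of conflicts. The first are the $\mathsf{Opp}$ pairs, which cover all $\mathsf{Step}$ facts. The second consist of the goal of $z$ and one occurrence from each clause of $\varphi_z$, with no two complementary. By Lemma 2, the cautious timeline consists exactly of the goals of the unsatisfiable formulas. It equals $\{\mathsf{Goal}(2,[0,m_2],1)\}$ iff $\varphi_1$ is satisfiable and $\varphi_2$ is not.

**$\mathrm D_2^p$-hardness.** Deciding the truth of $\forall X\exists Y\,\psi$ with $\psi$ in 3CNF is $\Pi_2^p$-complete (Wrathall 1976). Given two such formulas $\Phi_z=\forall X_z\exists Y_z\,\psi_z$ over disjoint variables, it is therefore $\mathrm D_2^p$-complete to decide whether $\Phi_1$ is false and $\Phi_2$ is true.

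Add a fresh variable $u_z$ to $X_z$, and add it as a disjunct to every clause of $\psi_z$. Then add the clause $y\vee\neg y\vee y\vee\neg y$ for each $y\in Y_z$. Neither change affects the truth of $\Phi_z$.

The dataset generates $\mathsf Q(1)$, $\mathsf Q(2)$, and $\mathsf{Val}(l)$ for both literals $l$ of every variable. All these facts have interval $[0,*]$, which we omit. Atemporal predicates list the complementary literals ($\mathsf{Opp}$), the universal literals ($\mathsf{Univ}$), the existential literals of each formula ($\mathsf{Ex}$), and the clauses ($\mathsf{Cl}$). The constraints are

$$\begin{aligned}
\bot&\leftarrow\mathsf{Opp}(l,l')\wedge\mathsf{Val}(l)\wedge\mathsf{Val}(l')\\
\bot&\leftarrow\mathsf{Univ}(l)\wedge\mathsf{Opp}(l,l')\wedge\neg\mathsf{Val}(l)\wedge\neg\mathsf{Val}(l')\\
\bot&\leftarrow\mathsf{Ex}(z,l)\wedge\mathsf{Val}(l)\wedge\neg\mathsf Q(z)\\
\bot&\leftarrow\mathsf{Cl}(z,l_1,\dots,l_4)\wedge\mathsf Q(z)\wedge\neg\mathsf{Val}(l_1)\wedge\dots\wedge\neg\mathsf{Val}(l_4).
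\end{aligned}$$

Independently for each $z$, a consistent set contains either just an assignment $\alpha$ of $X_z$, or such an $\alpha$ together with $\mathsf Q(z)$ and an assignment $\beta$ of $Y_z$ for which $\alpha\cup\beta$ satisfies $\psi_z$. A choice of the second kind is always maximal. A choice of the first kind is maximal iff no suitable $\beta$ exists. Hence $\mathsf Q(z)$ lies in every repair iff $\Phi_z$ is true.

Every $\alpha$ occurs in some repair. Every $\beta$ does too, since $u_z$ can be set to true. So no $\mathsf{Val}$ fact lies in all repairs. The cautious timeline is therefore $\{\mathsf Q(2,[0,*],1)\}$ iff $\Phi_1$ is false and $\Phi_2$ is true. ∎
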